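# Partition bounds for trained models: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Than and Phan bound the true error of a model by its training error plus two terms determined by a partition of the data space. Their main theorem lets the model depend arbitrarily on the training set. **In that generality the theorem is false, so it has no proof at full strength.** With the sample size and parameters of their ImageNet experiments, it certifies an error below 0.21 for a classifier whose error is 1.

We give a short proof of a corrected bound that holds for every model and contains one additional bias term. This term vanishes under a conditional independence property that the original proof uses but the original theorem does not assume. Under that property we recover the claimed inequality for all of its parameters, with smaller terms. The simplification comes from weighting each region by the smaller of its true and empirical masses.

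## 1 Introduction

A generalization bound for a trained model must account for the fact that one sample both selects the model and evaluates it. Robustness bounds do so through the variation of the loss within the regions of a partition (Xu and Mannor, 2012; Kawaguchi et al., 2022; Than et al., 2025). This variation can be large for neural networks.

Than and Phan (2025), cited below as [TP], propose to replace it by a quantity that depends on the masses of the regions. Their proof combines a multinomial inequality of Kawaguchi et al., negative association, and a series of estimates for exponential moments of squared binomial variables. This raises a question:

**For which models is the bound true, and how much of this machinery does it need?**

We make three contributions.

- *First*, we prove a corrected bound for arbitrary models from two textbook tail inequalities and a union bound. It gives Theorem 1 of [TP] for every model that satisfies the independence property used in their proof.
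- *Second*, we derive their computable bound for the same models, with no further probabilistic estimate.
- *Third*, we refute both bounds for general trained models. We also show that the coefficients of the bias term and the square-root term in our bound cannot be lowered.

Table 1 compares the two arguments.

| Ingredient | [TP] | This paper |
|---|:-:|:-:|
| Hoeffding's lemma and the binomial lower tail | ✓ | ✓ |
| Imported inequality for weighted multinomial deviations | ✓ | |
| Negative association | ✓ | |
| Five lemmas leading to bounds on $\mathbb E e^{\lambda n_i^2}$ | ✓ | |
| Auxiliary parameter $\gamma$ and a lower limit on $\delta_1$ | ✓ | |
| Separate estimate of $\sum_i p_i^2$ for the computable bound | ✓ | |

*Table 1: What each proof requires.*

*Organization:* Section 2 states the bounds, Section 3 tests them on two explicit learners, and Section 4 discusses their limits. Appendices A and B contain complete proofs, and Appendix C covers related work.

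## 2 Error bounds

We first recall the claim of [TP], then give a corrected general bound and its computable form.

*Notations:* The sample $S$ consists of $n\ge1$ i.i.d. points from a distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. The model $h$ may depend on $S$ and on additional randomness. The loss $\ell$ is bounded and nonnegative, and $C=\sup_z\ell(h,z)$. The expected and empirical losses are $F(P,h)$ and $F(S,h)$. All quantities are assumed measurable.

Fix a partition $\mathcal Z_1,\dots,\mathcal Z_K$ of $\mathcal Z$. Region $i\in[K]=\{1,\dots,K\}$ has mass $p_i=P(\mathcal Z_i)$, contains $n_i$ sample points, and has empirical mass $q_i=n_i/n$. Put $\mathbf n=(n_1,\dots,n_K)$ and $T=\{i:n_i>0\}$.

Let $a_i$ be the mean of $\ell(h,\cdot)$ under $P(\cdot\mid\mathcal Z_i)$, with $a_i=0$ if $p_i=0$. Let $a_o=\max_{i\notin T}a_i$, with $\max\emptyset=0$. Let $F_i$ be the average loss of $h$ on the sample points in $\mathcal Z_i$, with $F_i=a_i$ if there are none. Then
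$$F(P,h)=\sum_i p_ia_i,\qquad F(S,h)=\sum_i q_iF_i,\qquad 0\le a_i,F_i\le C.$$

For $\delta_2\in(0,1)$, write $L=\ln(2K/\delta_2)$ and $\beta=2L/n$, and define
$$g_0=\sum_{i\in T}a_i\big(\sqrt{\beta q_i}+\beta\big)+\beta a_o|T|,\qquad g=g_0+\frac{a_o\sqrt L}{n}\sum_{i\in T}\sqrt{n_i}.$$
The quantity $g$ is exactly $g(\Gamma,h,\delta_2)$ of [TP]. We take failure probabilities in $(0,1)$, since larger values give empty statements.

### 2.1 General bound

Let $\gamma\ge1$, $u=\gamma n+\gamma^2n^2\sum_ip_i^2$ and $\delta_1\ge\exp\big(-\frac{u\ln\gamma}{4n-3}\big)$. Theorem 1 of [TP] asserts that, with probability at least $1-\delta_1-\delta_2$,
$$F(P,h)\le F(S,h)+C\sqrt{\frac{u}{2n^2}\ln\frac1{\delta_1}}+g. \tag{1}$$

Step 2 of the argument in their Appendix A.1 treats the following property as automatic.

> **(U)** Given $(h,\mathbf n)$, the local losses $F_1,\dots,F_K$ are independent and have means $a_1,\dots,a_K$.

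Property (U) holds if $h$ is independent of $S$ given $\mathbf n$. It fails in general, because conditioning on a trained model changes the law of its training set. To account for this, define
$$w_i=\min(p_i,q_i),\qquad \Delta=\sum_{i=1}^K w_i\Big(a_i-\mathbb E[F_i\mid h,\mathbf n,F_1,\dots,F_{i-1}]\Big).$$
The bias $\Delta$ measures how optimistic the local training losses are. Under (U) it is zero.

**Theorem 1.** *For every model $h$, however it depends on $S$, and all $\delta_1,\delta_2\in(0,1)$, with probability at least $1-\delta_1-\delta_2$,*
$$F(P,h)\le F(S,h)+\Delta+C\sqrt{\frac12\sum_{i=1}^Kw_i^2\,\ln\frac1{\delta_1}}+g_0. \tag{2}$$

**Corollary 1.** *Suppose that $\Delta\le0$ almost surely, as is the case under (U). Then (1) holds with probability at least $1-\delta_1-\delta_2$ for all $\gamma\ge1$ and all $\delta_1,\delta_2\in(0,1)$.*

For such models, (2) improves on (1) in three ways.

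- *Confidence level:* There is no lower limit on $\delta_1$.
- *Distributional term:* The quantity $u/n^2$ is replaced by $\sum_iw_i^2$, which is at most both $\sum_ip_i^2$ and $\sum_iq_i^2$.
- *Empty regions:* The term $g-g_0$ is removed.

**Remark 1 (Models fixed in advance).** If [TP] is read as concerning a model independent of $S$, then (1) takes one line. Hoeffding's inequality bounds the gap by $C\sqrt{\ln(1/\delta_1)/(2n)}$ with probability at least $1-\delta_1$, and $u\ge n$, $g\ge0$. A union bound extends this to any choice among $N$ fixed models, provided $\ln N\le(u/n-1)\ln(1/\delta_1)$. This argument does not cover (U), under which the gap need not tend to zero with $n$ (Section 3.2).

*Proof sketch for Theorem 1.* The full proof is in Appendix A. In [TP], the local gaps $a_i-F_i$ carry the weights $q_i$. This puts the random quantity $\sum_in_i^2$ in an exponent, and most of their work goes into averaging it out. Since losses are nonnegative, we may instead lower $q_i$ to $w_i$, and then $\sum_iw_i^2\le\sum_ip_i^2$ for every sample. Three terms remain:

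1. The weighted local gaps, bounded by the Azuma–Hoeffding inequality.
2. The mass $p_i-w_i$ left over in occupied regions, bounded by the binomial lower tail.
3. The mass of the empty regions, bounded by a union bound over the values of $T$.

### 2.2 Computable bound

Theorem 2 of [TP] asserts that, for $\gamma\ge1$ and $0\le\alpha\le\frac{\gamma n(K+\gamma n)}{K(4n-3)}$, with probability at least $1-\gamma^{-\alpha}-\delta$,
$$F(P,h)\le F(S,h)+C\sqrt{\hat u\,\alpha\ln\gamma}+g_2(\delta/2), \tag{3}$$
where
$$\hat u=\frac\gamma{2n}+\frac{\gamma^2}2\sum_iq_i^2+\gamma^2\sqrt{\frac2n\ln\frac{2K}\delta},$$
$$g_2(\delta)=\frac{C(1+\sqrt2)\sqrt{\ln(2K/\delta)}}n\sum_{i\in T}\sqrt{n_i}+\frac{4C|T|\ln(2K/\delta)}n.$$

Since also $w_i\le q_i$, Theorem 1 already contains a bound of this kind.

**Theorem 2.** *Suppose that $\Delta\le0$ almost surely. For all $\delta_1,\delta_2\in(0,1)$, with probability at least $1-\delta_1-\delta_2$,*
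$$F(P,h)\le F(S,h)+C\sqrt{\frac12\sum_iq_i^2\,\ln\frac1{\delta_1}}+g_2(\delta_2). \tag{4}$$
*Consequently, such a model satisfies (3) with the asserted probability, for all $\gamma\ge1$ and $\alpha\ge0$.*

## 3 Evaluation on two explicit learners

The first learner shows that a correction is necessary. The second shows that the square-root term of (2) is sharp. Both use the 0–1 loss and data whose label is always $0$.

### 3.1 A learner that memorizes

Let the input be uniform on $[0,1)$, and let $\mathcal Z_i=[\frac{i-1}K,\frac iK)\times\{0,1\}$. Let $h$ predict $0$ on the sampled inputs and $1$ elsewhere. This is the textbook example of overfitting (Shalev-Shwartz and Ben-David, 2014, Chapter 2). For every sample,
$$F(S,h)=0,\qquad F(P,h)=C=1.$$

**Theorem 3.** *Take the parameters of the ImageNet experiments in [TP]: $n=1{,}281{,}167$, $K=200$, $\alpha=100$, $\gamma=25^{1/100}$, $\delta_1=0.04$ and $\delta_2=\delta=0.01$. They satisfy the restrictions attached to (1) and (3). For the memorizing learner:*

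*(a) the right side of (1) is below $0.21$ for every sample;*

*(b) the right side of (3) is below $0.28$ with probability at least $0.999$.*

*Hence Theorems 1 and 2 of [TP], which assert these bounds with probability at least $0.95$, are false.*

The example also locates the error. In each occupied region $\mathbb E[F_i\mid h,\mathbf n]=0$, whereas Step 2 in Appendix A.1 of [TP] evaluates this expectation as $a_i=1$. That step would be valid for an independent copy of $h$. However, their Step 1, the law of total expectation, requires $h$ itself.

**Remark 2 (Neural networks).** The failure does not rely on a discontinuous model. Take the absolute loss on $\mathcal Y=[0,1]$ and $h(x)=\min\{1,\min_j|x-x_j|/\varepsilon\}$, where the $x_j$ are the sampled inputs. This function is piecewise linear, so it is a ReLU network with one hidden layer. It has $F(S,h)=0$, $C\le1$ and $F(P,h)\ge1-n\varepsilon$, and the estimates (a) and (b) still apply.

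### 3.2 Sharpness of the corrected bound

Let the input be uniform on the grid $[K]\times[2n]$, and take its $K$ rows as regions. Call a binary classifier *balanced* if it equals $1$ on exactly half of each row. Draw independent fair bits $\xi_1,\dots,\xi_K$, independently of $S$. Choose $h$ uniformly among the balanced classifiers that, for each $i$, equal $\xi_i$ on all sampled inputs of row $i$. Such classifiers exist because a row contains at most $n$ sampled inputs.

Appendix A shows that this learner satisfies (U). Its gap is $\sum_iq_i(\frac12-\xi_i)$, whose standard deviation is at least $1/(2\sqrt K)$ for every $n$. The two learners together give the following result.

**Theorem 4.** *Let $0<c<1$. Theorem 1 becomes false if $\Delta$ is multiplied by $c$. It also becomes false, even for models satisfying (U), if the term $C\sqrt{\frac12\sum_iw_i^2\ln(1/\delta_1)}$ is multiplied by $c$.*

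## 4 Conclusion and Discussion

The main theorem of [TP] does not hold for arbitrary trained models. Under the property its proof relies on, a stronger inequality follows from one truncation and three short estimates. Without that property, the same argument gives the inequality with the bias $\Delta$ added.

The correction does not restore the ImageNet certificates of [TP], because $\Delta$ depends on the unknown distribution. If $(h,\mathbf n)$ determines the local training losses, then $\Delta$ is simply the weighted gap $\sum_iw_i(a_i-F_i)$. The reported numbers may well exceed the true errors of those networks, but certifying this requires information beyond the training error and the region counts.

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.
- M. Bazinet, V. Zantedeschi, and P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
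- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.
- A. R. Esposito, M. Gastpar, and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. arXiv:1912.01439, 2019.
- N. Göring, S. Zhang, B. DeMoss, and A. A. Louis. Escaping parameter space: Tight generalization bounds via representation quality. arXiv:2610.23729, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17:295–311, 2008.
- K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *ICML*, 2022.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
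- [TP] K. Than and D. Phan. Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. arXiv:2503.07325, 2025.
- K. Than, D. Phan, and G. Vu. Gentle local robustness implies generalization. *Machine Learning*, 114:142, 2025.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.
- H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86:391–423, 2012.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. In *ICLR*, 2017.

## A Proofs for main results

**Proof of Theorem 1.** We have $q_iF_i\ge w_iF_i$ for all $i$, and $w_i=0$ for $i\notin T$. Therefore
$$F(P,h)-F(S,h)\le\sum_{i}w_i(a_i-F_i)+\sum_{i\in T}a_i(p_i-w_i)+a_o\sum_{i\notin T}p_i. \tag{5}$$

**Step 1 (local gaps).** Given $(h,\mathbf n)$, the numbers $C$ and $w_i$ are constants. Apply the Azuma–Hoeffding inequality (Lemma 5) to the conditional law of $(F_1,\dots,F_K)$. Outside an event of probability at most $\delta_1$,
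$$\sum_iw_i(a_i-F_i)-\Delta=\sum_iw_i\big(\mathbb E[F_i\mid h,\mathbf n,F_1,\dots,F_{i-1}]-F_i\big)\le C\sqrt{\frac12\sum_iw_i^2\ln\frac1{\delta_1}}.$$

**Step 2 (occupied regions).** By the binomial lower tail (Lemma 6), we have $p_i-q_i\le\sqrt{\beta p_i}$ for all $i$, outside an event of probability at most $Ke^{-L}=\delta_2/2$. Then $d=p_i-w_i$ satisfies $d^2\le\beta p_i\le\beta(q_i+d)$. If $d>\beta$, this gives $(d-\beta)^2\le d(d-\beta)\le\beta q_i$. So in either case
$$p_i-w_i\le\sqrt{\beta q_i}+\beta.$$

**Step 3 (empty regions).** Call a nonempty set $A\subseteq[K]$ *bad* if $\sum_{i\notin A}p_i>\beta|A|$. The event $T=A$ requires every sample point to miss the regions outside $A$. For bad $A$, its probability is thus at most $e^{-n\beta|A|}=e^{-2L|A|}$. There are at most $K^k$ sets of size $k$, so
$$\Pr(T\text{ is bad})\le\sum_{k\ge1}(Ke^{-2L})^k\le\sum_{k\ge1}(\delta_2/4)^k\le\delta_2/2.$$
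Outside this event, $\sum_{i\notin T}p_i\le\beta|T|$.

Substituting the three estimates into (5) gives (2) with probability at least $1-\delta_1-\delta_2$. ∎

**Proof of Corollary 1.** In (2), use $\Delta\le0$, $\sum_iw_i^2\le\sum_ip_i^2\le u/n^2$ and $g_0\le g$. ∎

**Proof of Theorem 2.** Since $a_i,a_o\le C$, we have $g_0\le g\le g_2(\delta_2)$. Together with $\Delta\le0$ and $w_i\le q_i$, this turns (2) into (4).

Statement (3) is empty if $\gamma^{-\alpha}=1$. Otherwise, take $\delta_1=\gamma^{-\alpha}$ and $\delta_2=\delta/2$ in (4), and use $\frac12\sum_iq_i^2\le\hat u$. ∎

### A.1 The two examples

**Proof of Theorem 3.** Since $p_i=1/K$,
$$\frac u{4n-3}=\frac{\gamma n(K+\gamma n)}{K(4n-3)}\ge\frac n{4K}>100.$$
Hence $\alpha=100$ and $\delta_1=\gamma^{-100}=0.04$ are admissible.

Put $r=K\ln(80000)/n<0.0018$. By Cauchy–Schwarz, $\sum_i\sqrt{n_i}\le\sqrt{Kn}$. So for every sample,
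$$g\le g_2(0.01)\le g_2(0.005)\le(1+\sqrt2)\sqrt r+4r<0.11.$$

(a) We have $\gamma^2<1.07$ and $\ln25<3.22$, so $u/n^2=\gamma/n+\gamma^2/K<0.0054$. The right side of (1) is less than $\sqrt{0.0027\cdot3.22}+0.11<0.21$.

(b) The variable $\sum_iq_i^2-1/K$ is nonnegative and has mean $(1-1/K)/n$. By Markov's inequality, $\sum_iq_i^2\le0.006$ with probability at least $1-1000/n>0.999$. On this event,
$$\hat u<10^{-6}+0.535\cdot0.006+1.07\cdot0.0041<0.008.$$
The right side of (3) is then less than $\sqrt{0.008\cdot3.22}+0.11<0.28$. ∎

**Proof of Theorem 4.** Both learners have $C=1$, $\sum_iw_i^2\le1/K$ and $g_0\le\sqrt{\beta K}+2\beta K$.

*The bias term.* The memorizing learner has gap $1$ and $\Delta=\sum_iw_i\le1$. Take $\delta_1=\delta_2=1/4$ and $n=K^2$. As $K\to\infty$, the last two terms of (2) tend to zero uniformly over samples. So for large $K$, the bound with $c\Delta$ fails almost surely.

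*The square-root term.* Consider the learner of Section 3.2. Given $(\mathbf n,\xi)$, the law of $S$ is invariant under permutations of the grid that preserve each row, and hence so is the law of $h$. These permutations act transitively on the balanced classifiers. Thus $h$ is uniform on them and independent of $(\mathbf n,\xi)$.

Since $\xi$ is independent of $\mathbf n$, it is therefore independent of $(h,\mathbf n)$. We have $a_i=\frac12$ for all $i$ and $F_i=\xi_i$ for $i\in T$. Hence (U) holds, and the gap is $\sum_iq_i(\frac12-\xi_i)$.

Take $\delta_1=\delta_2=\delta$ and $t=c\sqrt{2\ln(1/\delta)}$. A standard normal variable exceeds $t$ with probability $\delta^{c^2+o(1)}$ as $\delta\to0$. Fix $\delta$ so that this probability exceeds $2\delta$. By the central limit theorem, we can then fix $K$ so that
$$\Pr\left(\frac1K\sum_i\Big(\frac12-\xi_i\Big)>c\sqrt{\frac{\ln(1/\delta)}{2K}}\right)=\Pr\left(\frac1{\sqrt K}\sum_i(1-2\xi_i)>t\right)>2\delta.$$
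As $n\to\infty$, we have $q_i\to1/K$ in probability and $g_0\to0$ uniformly. So for large $n$, the modified bound fails with probability greater than $\delta_1+\delta_2$. ∎

## B Supporting lemmas

Both lemmas are classical. We include their standard proofs for completeness.

**Lemma 5 (Hoeffding, 1963; Azuma, 1967).** *Let $C,w_1,\dots,w_K\ge0$ be constants, let $V_1,\dots,V_K$ be random variables in $[0,C]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$M:=\sum_iw_i\big(\mathbb E[V_i\mid V_1,\dots,V_{i-1}]-V_i\big)\le C\sqrt{\frac12\sum_iw_i^2\ln\frac1\delta}.$$

*Proof.* Let $Y$ have mean zero and take values in an interval of length $b$. The function $\psi(\lambda)=\ln\mathbb Ee^{\lambda Y}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a distribution on that interval, so it is at most $b^2/4$. Hence $\psi(\lambda)\le\lambda^2b^2/8$.

Applying this conditionally to each summand, from last to first, gives $\mathbb Ee^{\lambda M}\le e^{\lambda^2s/8}$ with $s=C^2\sum_iw_i^2$. If $s=0$, then $M=0$. Otherwise, Markov's inequality with $\lambda=4t/s$ gives $\Pr(M>t)\le e^{-2t^2/s}$ for $t>0$. ∎

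**Lemma 6 (Chernoff's lower tail).** *If $N$ is binomial with parameters $n$ and $p$, and $L>0$, then $\Pr\big(p-N/n>\sqrt{2pL/n}\big)\le e^{-L}$.*

*Proof.* The case $p=0$ is trivial. For $p>0$ and $\lambda\ge0$,
$$\mathbb Ee^{\lambda(np-N)}\le e^{np(e^{-\lambda}-1+\lambda)}\le e^{np\lambda^2/2}.$$
Apply Markov's inequality with $\lambda=\sqrt{2L/(np)}$. ∎

## C Related work

**Partition bounds.** The framework comes from Xu and Mannor (2012). Kawaguchi et al. (2022) introduced the term $g$, the separation of occupied from empty regions, and the use of binomial lower tails that our Step 2 follows. They control the empty regions through upper deviations of the occupied counts, which our Step 3 avoids. Conditioning on $(h,\mathbf n)$ and applying Hoeffding's lemma region by region is the approach of [TP].

**Truncation and counting.** The weights $\min(p_i,q_i)$ are familiar as the overlap in a maximal coupling and as truncated importance weights (Ionides, 2008). Step 3 is the Occam's razor argument of Blumer et al. (1987), applied to the set of occupied regions. Our contribution is to use these two devices in place of the moment estimates and the imported inequality in [TP].

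**Dependence on the sample.** Zhang et al. (2017) showed that practical networks can fit random labels, so memorization is a real concern for the models studied in [TP]. Information-theoretic bounds account for the dependence of $h$ on $S$ through mutual information (Xu and Raginsky, 2017) or maximal leakage (Esposito et al., 2019).

**Later uses of the bound.** Bazinet et al. (2026) use the bound of [TP] as a baseline and point out that a partition fitted to the training set appears to violate its hypotheses. That issue is separate from ours, since the partition in Theorem 3 is fixed in advance. Göring et al. (2026) cite the bound as a certificate for deterministic networks. We know of no earlier published refutation or alternative proof.
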